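\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{definition}[lemma]{\sc Definition}
\newtheorem{corollary}[lemma]{\sc Corollary}
\newtheorem{remark}{\sc Remark}[section]
\newtheorem{assumption}{\sc Assumption}[section]
\newenvironment{proof}{\noindent{\bf Proof:\ }}{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\set}[1]{\llbracket #1\rrbracket}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\rloc}{\rho_{\mathrm{loc}}}
\newcommand{\rglob}{\rho_{\mathrm{glob}}}

\begin{document}

\title{Potential Functions and the Exact Price of Stability of Heterogeneous Routing Games with Mutually Congesting Types}
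\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case price of stability of nonatomic routing games with finitely many types of vehicles. The edge costs are drawn from a family of nonnegative, continuously differentiable functions that is closed under scaling and contains the type-independent constants. If the family admits a weighted potential function, we prove that the price of stability equals the worst-case inefficiency of a potential minimizer. If it admits none, and it contains one function through which every type congests every type strictly and without bound, we prove that the price of stability equals the price of anarchy. For such mutually congesting types, a potential function is therefore necessary for the best equilibrium to have a better guarantee than the worst one. The transition can be discontinuous. Consider two types with affine costs whose cross-type slopes are at most $\kappa\geq\sqrt2$ times the geometric mean of the own-type slopes. The price of stability is $1+\sqrt{1-\kappa^{-2}}<2$ if the two cross-type slopes agree on every edge. It is $\kappa^2$ if they may differ by a factor $1+\varepsilon$, for every $\varepsilon\in(0,1]$. All the lower bounds hold on acyclic multicommodity networks in which every path is admissible.
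\end{abstract}

\section{Introduction}

\subsection{Motivation}
When all drivers are alike and the costs are nondecreasing, the equilibria of a routing game minimize a convex potential function, and they all have the same social cost~\cite{wardrop,beckmann}. Both properties can fail when several types of vehicles share the roads, such as cars and trucks, or human-driven and autonomous vehicles. There are then two natural measures of inefficiency. The \emph{price of anarchy} compares the worst equilibrium with the social optimum. The \emph{price of stability} compares the best equilibrium with it, and is the relevant measure for an operator who can recommend routes but cannot enforce them.

Farokhi, Krichene, Bayen, and Johansson~\cite{farokhi} studied when a heterogeneous routing game admits a potential function. They designed tolls that create one, on the grounds that the network might otherwise be used inefficiently. For two types with affine costs that satisfy their symmetry condition, they bounded the price of stability by two. They also observed that their model of truck platooning violates this condition.

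This leaves a basic question open. Is a potential function only a convenient way to find a good equilibrium, or is it the reason that a good equilibrium exists? One might expect that nearly symmetric costs enjoy nearly the same guarantee as symmetric ones, or that some other structure can replace the potential. We show that, in the worst case over networks, neither is true when the types congest each other.

\subsection{Related Work}
The symmetry condition for multiclass traffic goes back to Dafermos~\cite{dafermos}. Engelson and Lindberg~\cite{engelson} noted that it depends on the units in which each type measures its cost, which leads to weighted potentials. Roughgarden~\cite{roughgarden03} determined the price of anarchy for general families of costs when there is one type. Bounds for nonseparable costs, under symmetry or monotonicity assumptions, appear in~\cite{chau,perakis,correa}. Lazar, Coogan, and Pedarsani~\cite{lazar} bounded the price of anarchy of mixed autonomous traffic, where those assumptions fail.

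The usual way to bound the price of stability is to analyze a minimizer of the potential~\cite{anshelevich}. This gives the exact answer for atomic unweighted congestion games with polynomial costs~\cite{cg}; see also~\cite{chandan} for atomic games with taxes. The closest result to ours is due to Christodoulou, Gairing, Giannakopoulos, and Spirakis~\cite{cggs}. They point out that the potential method is the only general technique known. For atomic weighted games with polynomial costs of large degree $d$, which lack a potential, they show that the two prices differ by a factor of at most $(2+o(1))^{d+1}$. Potential functions are also known to be necessary for a different purpose, namely for guaranteeing pure equilibria in cost sharing games~\cite{gmw}. We are not aware of an earlier result showing that they are necessary for an efficiency guarantee.

Our proofs borrow several ideas. Worst-case instances with two strategies per player are standard~\cite{roughgarden15}. The construction in Section~\ref{sec:with} adapts spatial coupling from coding theory~\cite{kru}, and in particular the shift argument of Yedla et al.~\cite{yedla}. A related selection of the global optimizer of a potential occurs in perfect foresight dynamics~\cite{hofbauer}. In Section~\ref{sec:without}, one enforcer disciplines many populations by following a priority list, as in models of deterrence~\cite{kleiman}. Its control signals pass through an analogue of a unilateral amplifier~\cite{mason}. The passage to networks uses random lifts of graphs~\cite{amit}.

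\subsection{Contributions of the Article}
We consider any finite number of types and any family $\cL$ of nonnegative $\mathcal C^1$ edge costs that is closed under scaling and contains the type-independent constants. The costs need not be convex or monotone. Let $\PoA(\cL)$ and $\PoS(\cL)$ denote the suprema of the two prices over all routing games with costs in $\cL$.

Our main result is Theorem~\ref{tho:main}. Suppose that the types are mutually congesting, that is, $\cL$ contains one function that is strictly increasing and unbounded in the flow of every type. If $\cL$ does not admit a weighted potential, then
$$\PoS(\cL)=\PoA(\cL).$$
Thus any game with \emph{one} bad equilibrium gives rise to a game in which \emph{all} equilibria are almost as bad.

Theorem~\ref{tho:with} treats the complementary case. If $\cL$ admits a weighted potential, then the potential method is tight: $\PoS(\cL)$ equals the worst-case inefficiency of a potential minimizer. In both cases we express $\PoS(\cL)$ by a formula that involves no network. Together, the two theorems determine the price of stability of every such family with mutually congesting types.

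For two types with affine costs, Theorem~\ref{tho:affine} evaluates the formulas. It shows that the bound of two in~\cite{farokhi} is tight, and that no constant bound survives an arbitrarily small asymmetry. Consequently, arbitrarily small tolls that restore the potential can improve the best equilibrium by an arbitrarily large factor.

\subsection{Article Organization}
Section~\ref{sec:model} presents the model. Section~\ref{sec:poa} introduces the auxiliary games used in the proofs and determines the price of anarchy. Sections~\ref{sec:with} and~\ref{sec:without} determine the price of stability with and without a potential function. Section~\ref{sec:affine} treats affine costs and tolls, and Section~\ref{sec:conclusions} concludes.

\section{A Heterogeneous Routing Game}\label{sec:model}

\subsection{Notation}
We write $\set{N}=\{1,\dots,N\}$. The unit vectors of $\R^N$ are $\e_i$, the all-ones vector is $\one$, and $\|\cdot\|$ is the maximum norm. Inequalities between vectors are componentwise.

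A \emph{P-matrix} is a square matrix whose principal minors are all positive. By a theorem of Fiedler and Pt\'ak~\cite{fiedler}, $M$ is a P-matrix if and only if $\max_\nu w_\nu(Mw)_\nu>0$ for all $w\neq0$. By compactness, there is then a constant $c>0$ such that
\begin{equation}\label{eq:P}
\max_\nu w_\nu(Mw)_\nu\geq c\|w\|^2\quad\text{for all }w.
\end{equation}

\subsection{Problem Formulation}
The set of types is $\set N$. A \emph{cost function} is a continuously differentiable map $\ell=(\ell^1,\dots,\ell^N):\R^N_{\geq0}\to\R^N_{\geq0}$. Here $\ell^i(\phi)$ is the cost to type $i$ of an edge that carries the flows $\phi=(\phi^1,\dots,\phi^N)$. We write $\partial_j$ for the partial derivative in the $j$th variable.

A \emph{routing game over} a family $\cL$ consists of a finite directed graph, a cost function $\ell_e\in\cL$ for each edge $e$, and finitely many commodities. Each commodity has a source, a destination, a type, a demand, and a nonempty set of admissible paths. A feasible flow $f$ splits each demand among the admissible paths, and it induces edge flows $\phi_e\in\R^N_{\geq0}$. A path $p$ costs $\sum_{e\in p}\ell_e^i(\phi_e)$ to type $i$. The social cost is
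$$C(f)=\sum_e\phi_e^\top\ell_e(\phi_e).$$

\begin{definition}\textsc{(Nash Equilibrium)}
A feasible flow is a Nash equilibrium if every commodity uses only its cheapest admissible paths.
\end{definition}

Equivalently, $\sum_e\ell_e(\phi_e)^\top(\phi'_e-\phi_e)\geq0$ for the edge flows $\phi'$ of every feasible flow. An equilibrium exists because the costs are continuous~\cite{smith}.

\begin{definition}\textsc{(PoA and PoS)}
The price of anarchy of a game is the largest value of $C(f)/\min_{f'}C(f')$ over its equilibria $f$, and its price of stability is the smallest. We set $0/0=1$, and $c/0=\infty$ for $c>0$. The suprema of the two prices over all routing games over $\cL$ are $\PoA(\cL)$ and $\PoS(\cL)$.
\end{definition}

The following assumption is in force throughout. It allows roads of any length and roads without congestion.

\begin{assumption}\label{as:cone}
The family $\cL$ is closed under multiplication by nonnegative scalars and contains the constant function $\one$.
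\end{assumption}

The next assumption is used only where it is stated. It concerns a single member of the family and places no restriction on the others.

\begin{assumption}\label{as:mutual}\textsc{(Mutual Congestion)}
There is $h\in\cL$ such that, for all $i,j\in\set N$, we have $\partial_jh^i>0$ on $\R^N_{>0}$ and $h^i(R\e_j)\to\infty$ as $R\to\infty$.
\end{assumption}

\begin{definition}\textsc{(Weighted Potential)}
The family $\cL$ admits a weighted potential if there is $d\in\R^N_{>0}$ such that
\begin{equation}\label{eq:sym}
d_i\,\partial_j\ell^i=d_j\,\partial_i\ell^j\quad\text{for all }\ell\in\cL\text{ and }i,j\in\set N.
\end{equation}
\end{definition}

In this case each $\ell\in\cL$ has a primitive $\Phi_\ell$ with $\partial_i\Phi_\ell=d_i\ell^i$. The derivative of
$$V(f)=\sum_e\Phi_{\ell_e}(\phi_e)$$
with respect to a path flow of type $i$ is $d_i$ times the cost of the path. Hence every minimizer of $V$ is an equilibrium. For $d=\one$, condition~\eqref{eq:sym} is the edgewise symmetry condition of~\cite{dafermos,farokhi}.

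\subsection{Example: Platooning and Mixed Autonomy}\label{subsec:example}
In the linearized platooning model of~\cite{farokhi}, cars (type 1) and trucks (type 2) have affine costs. Suppose that the parameters make all four slopes positive. On a road with free-flow speed $b_e$, the model gives $\partial_1\ell^2/\partial_2\ell^1=1-cb_e^3$, where $c>0$ depends on the trucks and on the weight they give to fuel. Condition~\eqref{eq:sym} requires this ratio to equal $d_1/d_2$ on every road. A family that contains roads with two different free-flow speeds therefore satisfies Assumption~\ref{as:mutual} and admits no weighted potential.

In the first capacity model of~\cite{lazar}, human-driven and autonomous vehicles experience the same delay, which has the form
\begin{equation}\label{eq:mixed}
\ell^1(\phi)=\ell^2(\phi)=\beta+(p_1\phi^1+p_2\phi^2)^\sigma,\qquad\sigma\geq1.
\end{equation}
Here $p_1/p_2$ is the ratio of their headways. The same conclusion holds as soon as the family contains roads with two different headway ratios.

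\section{Price of Anarchy}\label{sec:poa}

\subsection{Resource Games}
We carry out our constructions in nonatomic congestion games with rates of consumption, as in~\cite{rt}, and then transfer them to networks.

\begin{definition}\textsc{(Resource Game)}
A resource game over $\cL$ has finitely many resources $r$, each with a cost function $\ell_r\in\cL$ and a background load $b_r\in\R^N_{\geq0}$. It has finitely many populations of unit mass, each with a type and its own finite, nonempty set of strategies. A strategy $s$ has the type $\theta_s$ of its population and uses resource $r$ at a rate $a_{rs}\geq0$.
\end{definition}

Rates and background loads that we do not specify are zero. A \emph{state} $z$ gives the fraction $z_s$ of each population that plays each of its strategies. The loads, the costs of the strategies, and the social cost are
$$
\phi_r(z)=b_r+\sum_sa_{rs}z_s\e_{\theta_s},\quad
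c_s(z)=\sum_ra_{rs}\ell_r^{\theta_s}(\phi_r(z)),\quad
C(z)=\sum_r\phi_r(z)^\top\ell_r(\phi_r(z)).
$$
A state $z$ is an equilibrium if every population uses only its cheapest strategies, or equivalently if
\begin{equation}\label{eq:VI}
\sum_r\ell_r(\phi_r(z))^\top\big(\phi_r(z')-\phi_r(z)\big)\geq0\quad\text{for all states }z'.
\end{equation}
An equilibrium is \emph{strict} if every population has a unique cheapest strategy.

\begin{lemma}\label{lem:network}
Let a resource game over $\cL$ have a state of social cost at most $C_1$, where $C_1>0$.
\begin{itemize}
\item[(i)] If every equilibrium has social cost at least $C_0$, then $\PoS(\cL)\geq C_0/C_1$.
\item[(ii)] If some strict equilibrium has social cost $C_0$, then $\PoA(\cL)\geq C_0/C_1$.
\end{itemize}
Both bounds hold even if the suprema are restricted to acyclic networks in which every path is admissible.
\end{lemma}

\begin{proof} See Appendix~\ref{app:network}. \end{proof}

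All our lower bounds come from this lemma, so they all hold for this restricted class of networks.

\subsection{Templates}
A \emph{template} is a finite list of triples $(\ell_r,x_r,y_r)$ with $\ell_r\in\cL$ and $x_r,y_r\in\R^N_{\geq0}$. We regard it as a resource game with one population of each type $i$. This population has two strategies, $0$ and $1$, which use resource $r$ at the rates $x^i_r$ and $y^i_r$. A state is a vector $t\in[0,1]^N$, where $t_i$ is the fraction of type $i$ on strategy~$1$. Thus $\phi_r^i(t)=(1-t_i)x^i_r+t_iy_r^i$. For type $i$, the cost of strategy $1$ minus the cost of strategy $0$ is
$$g_i(t)=\sum_r(y^i_r-x^i_r)\,\ell_r^i(\phi_r(t)).$$
If $\cL$ admits a weighted potential, we fix its weights $d$ and put
$$W(t)=\sum_r\big[\Phi_{\ell_r}(\phi_r(t))-\Phi_{\ell_r}(x_r)\big],$$
so that $W(0)=0$ and $\partial_iW=d_ig_i$. Taking suprema over all templates, define
\begin{align*}
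\rloc(\cL)&=\sup\{C(0)/C(\one)\;:\;g(0)\geq0\},\\
\rglob(\cL)&=\sup\{C(0)/C(\one)\;:\;W(t)\geq0\text{ for all }t\in[0,1]^N\}.
\end{align*}
Call a template \emph{strict} if $g(0)>0$ and $C(\one)>0$.

\begin{lemma}\label{lem:template}
Let $f^*$ be a socially optimal flow of a routing game over $\cL$.
\begin{itemize}
\item[(i)] Every equilibrium $f$ satisfies $C(f)/C(f^*)\leq\rloc(\cL)$. Moreover, $\rloc(\cL)$ is the supremum of $C(0)/C(\one)$ over strict templates.
\item[(ii)] If $\cL$ admits a weighted potential, every minimizer $f$ of $V$ satisfies $C(f)/C(f^*)\leq\rglob(\cL)$. Moreover, $\rglob(\cL)$ is the supremum of $C(0)/C(\one)$ over templates with $C(\one)>0$ for which there is $\epsilon>0$ with $W(t)\geq\epsilon\|t\|$ for all $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the template $(\ell_e,x_e,y_e)_e$, where $x$ and $y$ are the edge flows of $f$ and $f^*$. Each type can be rerouted separately, so $(\phi_e(t))_e$ is the edge flow of a feasible flow for every $t$. If $f$ is an equilibrium, the equilibrium inequality with $\phi'=\phi(\e_i)$ gives $g_i(0)\geq0$. If $f$ minimizes $V$, then $W\geq0$. This proves the two bounds.

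Templates with $C(0)=C(\one)=0$ can be ignored, since the single triple $(\one,\one,\one)$ also has ratio one and has $g=0$ and $W=0$. To any other template, append the triple $(\delta\one,0,\one)$ with $\delta>0$. This adds $\delta$ to each $g_i$, adds $\delta d^\top t$ to $W(t)$, adds $N\delta$ to $C(\one)$, and leaves $C(0)$ unchanged. Letting $\delta\to0$ proves the remaining statements.
\end{proof}

\begin{theorem}\label{tho:poa}
Under Assumption~\ref{as:cone}, $\PoA(\cL)=\rloc(\cL)$.
\end{theorem}

\begin{proof}
The state $t=0$ is a strict equilibrium of every strict template. Combine Lemma~\ref{lem:template}(i) with Lemma~\ref{lem:network}(ii).
\end{proof}

\section{Price of Stability with a Potential Function}\label{sec:with}
A nonconvex potential can have local minimizers that are much cheaper than its global minimizer. We remove them by coupling many copies of a template along a line.

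\begin{lemma}\label{lem:coupling}
Let $\cL$ admit a weighted potential. If a template satisfies $C(\one)>0$ and $W(t)\geq\epsilon\|t\|$ for all $t$ and some $\epsilon>0$, then $\PoS(\cL)\geq C(0)/C(\one)$.
\end{lemma}

\begin{proof}
Let $n$ be a large integer, and put $w=n^2$, $T=n^3$, and $\omega_l=T+1-l$. The implied constants below depend only on the template, $d$, and $\epsilon$.

For each triple $r$ and each $l\in\set T$, create a resource $(r,l)$ with cost function $\omega_l\ell_r$ and background load $\max\{w-l,0\}\,x_r/w$. For each $k\in\set T$ and each type $i$, create a population with strategies $0$ and $1$. These use every resource $(r,l)$ with $k\leq l<k+w$ at the rates $x_r^i/w$ and $y_r^i/w$, respectively. Let $t^{k}\in[0,1]^N$ collect the fractions on strategy $1$ of the populations with index $k$, and put $t^k=0$ for $k\leq0$. The load of $(r,l)$ is then $\phi_r(u^l)$, where
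$$u^l=\frac1w\sum_{k=l-w+1}^{l}t^k.$$
The social cost is $\sum_{l=1}^T\omega_lC(u^l)$.

Consider any equilibrium. Apply~\eqref{eq:VI} to the state in which, for a single type $i$, each $t^k_i$ is replaced by $t_i^{k-1}$. This gives
$$\sum_{l=1}^T\omega_l\,g_i(u^l)\,(u_i^{l-1}-u_i^l)\geq0.$$
Multiply by $d_i$ and sum over $i$. Since $W\in\mathcal C^2$ and $\|u^l-u^{l-1}\|\leq1/w$, we obtain
\begin{align*}
0&\leq\sum_{l=1}^T\omega_l\nabla W(u^l)^\top(u^{l-1}-u^l)\\
&=\sum_{l=1}^T\omega_l\big[W(u^{l-1})-W(u^l)\big]+O(T^2/w^2)
=-\sum_{l=1}^TW(u^l)+O(n^2).
\end{align*}
The last equality is summation by parts, using $W(u^0)=0$ and $\omega_{T+1}=0$. Hence $\sum_l\|u^l\|=O(n^2)$.

Put $\Omega=\sum_{l=1}^T\omega_l\geq n^6/2$. Since $C$ is Lipschitz and $\omega_l\leq n^3$, every equilibrium has social cost $\Omega C(0)+O(n^5)$. The state with $t^k=\one$ for all $k\in\set T$ has $u^l=\one$ for $l\geq w$, so its social cost is $\Omega C(\one)+O(n^5)$. Apply Lemma~\ref{lem:network}(i) and let $n\to\infty$.
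\end{proof}

\begin{theorem}\label{tho:with}
Let $\cL$ satisfy Assumption~\ref{as:cone} and admit a weighted potential. Then $\PoS(\cL)=\rglob(\cL)$. This value is also the supremum of $C(f)/\min_{f'}C(f')$ over all routing games over $\cL$ and all minimizers $f$ of $V$.
\end{theorem}

\begin{proof}
Minimizers of $V$ are equilibria, so $\PoS(\cL)$ is at most the stated supremum. That supremum is at most $\rglob(\cL)$ by Lemma~\ref{lem:template}(ii). Finally, $\rglob(\cL)\leq\PoS(\cL)$ by Lemmas~\ref{lem:template}(ii) and~\ref{lem:coupling}.
\end{proof}

\section{Price of Stability without a Potential Function}\label{sec:without}
Throughout this section, Assumption~\ref{as:mutual} holds. Note that $h$ is nondecreasing on $\R^N_{\geq0}$.

We start from a strict template and wish to eliminate all its equilibria other than $t=0$. If there are none, there is nothing to do. Otherwise, we combine a second equilibrium with the failure of~\eqref{eq:sym} to build a device through which one population controls another with little reaction. We then use such devices to steer a single patrol among exponentially many copies of the template.

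\subsection{One-Way Relays}
A \emph{switch} is a population with two strategies, labelled $+1$ and $-1$. Its \emph{position} is $q=z_{+1}-z_{-1}\in[-1,1]$, and its \emph{gap} is $G=c_{+1}-c_{-1}$. Its equilibrium condition is
\begin{equation}\label{eq:switch}
(q'-q)\,G\geq0\quad\text{for all }q'\in[-1,1].
\end{equation}

Let $\mathcal J$ be the set of Jacobian matrices $(\partial_j\ell^i(\phi))_{i,j}$ with $\ell\in\cL$ and $\phi\in\R^N_{>0}$. Consider a finite set of indices $\nu$, each with a type $\theta_\nu$. We call a square matrix on these indices \emph{realizable} if it is a finite sum of terms
$$\big(v_\mu A_{\theta_\mu\theta_\nu}v_\nu\big)_{\mu,\nu},\qquad A\in\mathcal J,\quad v\text{ a real vector}.$$
We denote such a term by $(A,v)$. Sums and principal submatrices of realizable matrices are realizable. By Assumption~\ref{as:mutual}, so is every nonnegative diagonal matrix.

\begin{lemma}\label{lem:linear}
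Let $M$ be realizable, and let $\eta>0$. Take one switch of type $\theta_\nu$ for each index $\nu$. There are resources whose total contribution to the vector of gaps is within $\eta$ of $Mq$, for every vector of positions $q$.
\end{lemma}

\begin{proof}
It suffices to treat one term $(A,v)$, where $A$ is the Jacobian of $\ell$ at $\bar\phi>0$. For a small $\delta>0$, create a resource with cost function $\ell/(2\delta^2)$ and background load $\bar\phi-\delta\sum_\nu|v_\nu|\e_{\theta_\nu}\geq0$. Strategy $\pm1$ of switch $\nu$ uses it at the rate $\delta(|v_\nu|\pm v_\nu)$. The resource contributes
$$\frac{v_\mu}{\delta}\,\ell^{\theta_\mu}\Big(\bar\phi+\delta\sum_\nu v_\nu q_\nu\e_{\theta_\nu}\Big)
=\frac{v_\mu}{\delta}\,\ell^{\theta_\mu}(\bar\phi)+\sum_\nu v_\mu A_{\theta_\mu\theta_\nu}v_\nu q_\nu+o(1)$$
to the gap of switch $\mu$, uniformly in $q$ as $\delta\to0$. The first term is constant. We cancel it with a resource of constant cost that is used only by the appropriate strategy of switch $\mu$.
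\end{proof}

\begin{lemma}\label{lem:negative}
If a strict template has an equilibrium $t\neq0$, then there is a realizable matrix whose determinant is negative and whose proper principal minors are positive.
\end{lemma}

\begin{proof}
Whenever $t_i>0$, we have $g_i(t)\leq0<g_i(0)$. Moreover,
$$g_i(t)-g_i(0)=\sum_jt_j\int_0^1\sum_r(y^i_r-x^i_r)\,\partial_j\ell^i_r(\phi_r(\tau t))\,(y^j_r-x^j_r)\,\mathrm d\tau.$$
Replace the integral by a Riemann sum, and move the points at which the derivatives are evaluated slightly into $\R^N_{>0}$. This gives a realizable $N\times N$ matrix $M$, in which index $i$ has type $i$, such that $(Mt)_i<0$ whenever $t_i>0$.

Suppose that all principal minors of $M$ were nonnegative. Every principal minor of $M+\epsilon I$ would then be a monic polynomial in $\epsilon$ with nonnegative coefficients, so $M+\epsilon I$ would be a P-matrix for all $\epsilon>0$. However, $t_i((M+\epsilon I)t)_i\leq0$ for all $i$ when $\epsilon$ is small, which contradicts~\eqref{eq:P}.

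Take a smallest principal submatrix of $M$ with negative determinant. Its proper principal minors are nonnegative. Adding a small positive multiple of the identity makes them positive and keeps the determinant negative.
\end{proof}

\begin{lemma}\label{lem:relay}\textsc{(Relay)}
Suppose that $\cL$ admits no weighted potential and that some strict template has an equilibrium $t\neq0$. Then there are a type $\theta$ and a constant $K$ with the following property. For every $\lambda>0$, two switches of type $\theta$, called the input and the output, can be joined by new resources and new internal switches such that:
\begin{itemize}
\item[(i)] in every state, the social cost on the new resources is at most $K\lambda$;
\item[(ii)] if the internal switches satisfy~\eqref{eq:switch} and the input has position $p_1$, then the contribution of the new resources to the gap of the input is within $\lambda$ of $0$, and their contribution to the gap of the output is within $\lambda$ of $-4\lambda p_1$.
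\end{itemize}
We call this a relay of strength $\lambda$.
\end{lemma}

\begin{proof}
Let $M^-$ be the matrix of Lemma~\ref{lem:negative}, and let $\theta$ be the type of its first index. Consider realizable matrices
$$M=\begin{bmatrix}M_{\rm pp}&M_{\rm pw}\\ M_{\rm wp}&M_{\rm ww}\end{bmatrix}$$
whose first two indices, the \emph{ports}, have type $\theta$, and whose block $M_{\rm ww}$ on the remaining \emph{internal} indices is a P-matrix or is empty. Let $\cK$ be the set of their Schur complements
$$S=M_{\rm pp}-M_{\rm pw}M_{\rm ww}^{-1}M_{\rm wp}.$$
We first show, in three steps, that $\cK=\R^{2\times2}$.

\emph{Closure properties.} The set $\cK$ is closed under addition. Indeed, add two such matrices after identifying their ports and keeping their internal indices disjoint. The new internal block is block diagonal, and hence a P-matrix. The set $\cK$ is also closed under $S\mapsto B^\top SB$ for every $B\in\R^{2\times2}$. To see this, replace the port entries $(v_1,v_2)$ by $(v_1,v_2)B$ in every term $(A,v)$. As both ports have the same type, the blocks $M_{\rm pp},M_{\rm pw},M_{\rm wp}$ become $B^\top M_{\rm pp}B$, $B^\top M_{\rm pw}$, $M_{\rm wp}B$.

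\emph{Symmetric matrices.} The matrix $\mathrm{diag}(1,0)$ is realizable, so it lies in $\cK$. Next take $M^-$, use its first index as the first port, and add a zero row and column for the second port. The internal block is a P-matrix or is empty, and the Schur complement is $\mathrm{diag}(\det M^-/\det M_{\rm ww},0)$, where an empty determinant equals one. Its first entry is negative. By the closure properties, $\cK$ contains $\pm uu^\top$ for all $u\in\R^2$, and therefore all symmetric matrices.

\emph{Skew-symmetric matrices.} Let $H$ be the Jacobian of $h$ at $\one$, and put $d_i=H_{\theta i}/H_{i\theta}>0$. Condition~\eqref{eq:sym} fails for these weights, and by continuity it fails at a point of $\R^N_{>0}$. Hence $d_iA_{ij}\neq d_jA_{ji}$ for some $A\in\mathcal J$ and some $i,j$. Take two internal indices, $3$ and $4$, of types $i$ and $j$. Sum the terms
$$(H,(1,0,1,0)),\qquad(A,(0,0,1,1)),\qquad(H,(0,1,0,1)),$$
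and increase the two internal diagonal entries until $M_{\rm ww}$ is a P-matrix. Then
$$S_{12}-S_{21}=\frac{H_{\theta i}A_{ij}H_{j\theta}-H_{\theta j}A_{ji}H_{i\theta}}{\det M_{\rm ww}}
=\frac{H_{i\theta}H_{j\theta}\,(d_iA_{ij}-d_jA_{ji})}{\det M_{\rm ww}}\neq0.$$
Cancelling the symmetric part of $S$ gives a nonzero skew-symmetric $Z\in\cK$. Since $B^\top ZB=(\det B)Z$, all skew-symmetric matrices lie in $\cK$. Thus $\cK=\R^{2\times2}$.

Now choose $M$ with
$$S=\begin{bmatrix}0&0\\-4&0\end{bmatrix}.$$
For port positions $p\in[-1,1]^2$, put $w^*=-M_{\rm ww}^{-1}M_{\rm wp}p$. Multiplying the internal entries of all the vectors $v$ by a large constant divides $w^*$ by that constant and leaves $S$ unchanged. We may therefore assume that $\|w^*\|\leq1$ for all $p$.

Apply Lemma~\ref{lem:linear} to $M$, with the input and the output as the two ports. If the internal switches have positions $w$, their gaps are within $\eta$ of $M_{\rm ww}(w-w^*)$. Condition~\eqref{eq:switch} with $q'=w_\nu^*$ gives
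$$(w-w^*)_\nu\big(M_{\rm ww}(w-w^*)\big)_\nu\leq\eta\|w-w^*\|\quad\text{for every internal }\nu.$$
By~\eqref{eq:P}, $\|w-w^*\|\leq\eta/c$. The contribution to the gaps of the ports is therefore $M_{\rm pp}p+M_{\rm pw}w^*+O(\eta)=Sp+O(\eta)$, with a constant that depends only on $M$. Fix $\eta$ so that the error is at most one. This gives a relay of strength one, and we let $K$ be the maximum of its social cost over all states. Multiplying its cost functions by $\lambda$ gives a relay of strength $\lambda$.
\end{proof}

\subsection{Removing the Good Equilibria}
We take $2^m$ copies of the template. A patrol is sent to the first copy that is not in state $0$, where it makes strategy $1$ too expensive. Since state $0$ is a strict equilibrium, a copy that is near it needs no patrol. One patrol therefore suffices for all the copies. It is steered by the $m$ bits of an address, and so the whole apparatus costs only $O(m)$.

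\begin{lemma}\label{lem:patrol}
If $\cL$ admits no weighted potential, then $\PoS(\cL)\geq C(0)/C(\one)$ for every strict template.
\end{lemma}

\begin{proof}
If $t=0$ is the only equilibrium of the template, apply Lemma~\ref{lem:network}(i). Otherwise, let $\theta$ and $K$ be as in Lemma~\ref{lem:relay}.

\medskip\noindent\emph{Constants.} Fix $\epsilon\in(0,1]$. Choose $\gamma\in(0,1)$ such that $g(t)>0$ whenever $\|t\|\leq\gamma$. Using Assumption~\ref{as:mutual}, choose $R_1,R_2,R_3>0$ and define $B_1,B_2,B_3$, line by line, so that for all $i$
\begin{align*}
\epsilon h^i(R_1\e_\theta)&>\max_t\|g(t)\|,&B_1&=NR_1h^\theta((R_1+1)\one),\\
h^\theta(R_2\e_\theta)&>h^\theta(\e_\theta)+B_1,&B_2&=R_2h^\theta((R_2+1)\one),\\
h^\theta(\gamma R_3\e_i)&\geq h^\theta(0)+1,&B_3&=Nh^\theta(R_3\one).
\end{align*}
These constants do not depend on $m$, and $B_3\geq1$. The function
$$D(t)=\sum_i\big[h^\theta(R_3t_i\e_i)-h^\theta(0)\big]$$
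satisfies $D(0)=0$ and $0\leq D\leq B_3$. Moreover, $D(t)\geq1$ whenever $\|t\|>\gamma$.

\medskip\noindent\emph{The game.} Order the \emph{addresses} $\sigma\in\{+1,-1\}^m$ arbitrarily, and give the $n$th address the weight $\omega_\sigma=(4B_3)^{-n}$. Let $\omega$ be the smallest weight. The game depends on $\delta\in(0,1]$ and on an integer $L\geq1$, which we choose below. It has the following parts.
\begin{itemize}
\item[-] \emph{Copies.} There is one copy of the template for each address $\sigma$. Its state is $t^\sigma$, and its population of type $i$ is called $(\sigma,i)$.
\item[-] \emph{Patrol.} There is one population of type $\theta$ whose strategies are the addresses.
\item[-] \emph{Chains.} For each $k\in\set m$, there are switches $(k,0),\dots,(k,L)$ of type $\theta$. For $0\leq l<L$, a relay of strength $2^{-l}B_2$ has input $(k,l+1)$ and output $(k,l)$.
\item[-] \emph{Checkpoints.} For each $\sigma$ and $i$, there is a resource with cost function $h$. Strategy $1$ of $(\sigma,i)$ uses it at rate $\epsilon$. Strategy $\sigma$ of the patrol uses it at rate $R_1$.
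\item[-] \emph{Gates.} For each $k$ and each sign $s$, there is a gate $(k,s)$ with cost function $h$. Every strategy $\sigma$ of the patrol with $\sigma_k=s$ uses it at rate one. Strategy $-s$ of switch $(k,0)$ uses it at rate $R_2$.
\item[-] \emph{Sensors.} For each $\sigma$, $i$, and $k$, there is a resource with cost function $\omega_\sigma h$. Strategy $1$ of $(\sigma,i)$ uses it at rate $R_3$, and strategy $-\sigma_k$ of switch $(k,L)$ uses it at rate $\delta$. It is paired with a resource of constant cost $\omega_\sigma h^\theta(0)\one$, which strategy $\sigma_k$ of that switch uses at rate $\delta$.
\end{itemize}
The contribution of the sensors to the gap of switch $(k,L)$ is
\begin{equation}\label{eq:sensor}
-\delta\Big(\sum_\sigma\sigma_k\,\omega_\sigma D(t^\sigma)+E_k\Big).
\end{equation}
The error $E_k$ comes from the load of the switch itself, so it tends to zero uniformly over all states as $\delta\to0$. Fix $\delta$ such that $|E_k|\leq\omega/3$ in every state. Then fix $L$ such that $2^{-(L-1)}B_2<\delta\omega/3$.

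\medskip\noindent\emph{Equilibria.} We claim that every equilibrium has $t^\sigma=0$ for all $\sigma$. For a population $(\sigma,i)$, the checkpoints and sensors add a nonnegative cost to strategy $1$ and nothing to strategy $0$. By the choice of $\gamma$, each copy therefore has either $t^\sigma=0$ or $\|t^\sigma\|>\gamma$. Suppose that the claim fails, and let $\sigma$ be the first address with $t^\sigma\neq0$.

First, switch $(k,L)$ has position $\sigma_k$. Earlier addresses contribute nothing to the sum in~\eqref{eq:sensor}, so
$$\sigma_k\sum_{\sigma'}\sigma'_k\,\omega_{\sigma'}D(t^{\sigma'})\geq\omega_\sigma\Big(1-B_3\sum_{n\geq1}(4B_3)^{-n}\Big)\geq\frac23\,\omega.$$
The only other contribution to the gap $G$ of this switch comes from the relay of which it is the input. Hence $\sigma_kG\leq-\delta\omega/3+2^{-(L-1)}B_2<0$, and strategy $\sigma_k$ is strictly cheaper.

Second, every switch $(k,l)$ has position $\sigma_k$. Suppose that this holds for $(k,l+1)$, let $G$ be the gap of $(k,l)$, and put $\lambda=2^{-l}B_2$. The relay with output $(k,l)$ contributes at most $-3\lambda$ to $\sigma_kG$. If $l\geq1$, the only other contribution comes from the relay with input $(k,l)$ and is at most $2\lambda$. If $l=0$, it comes from the gates and is at most $B_2=\lambda$. In both cases $\sigma_kG<0$, and the statement follows by downward induction.

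Third, the whole patrol plays $\sigma$. Gate $(k,-\sigma_k)$ has load at least $R_2\e_\theta$, whereas gate $(k,\sigma_k)$ has load at most $\e_\theta$. Every other address therefore pays at least $h^\theta(R_2\e_\theta)-h^\theta(\e_\theta)>B_1$ more than $\sigma$ at the gates. At the checkpoints, every address pays between $0$ and $B_1$.

It follows that, for each population $(\sigma,i)$, strategy $1$ is more expensive than strategy $0$ by at least $g_i(t^\sigma)+\epsilon h^i(R_1\e_\theta)>0$. Thus $t^\sigma=0$, a contradiction. This proves the claim.

\medskip\noindent\emph{Social costs.} All costs are nonnegative, so every equilibrium has social cost at least $2^mC(0)$. Now consider any state in which $t^\sigma=\one$ for all $\sigma$ and the patrol plays a single address. The copies cost $2^mC(\one)$. The checkpoints without the patrol cost at most $2^m\epsilon\,\one^\top h(\one)$, and the other $N$ checkpoints cost $O(1)$. The gates cost $O(m)$. The relays cost at most $2KB_2m$. The sensors cost $O(m)$, since $\sum_\sigma\omega_\sigma\leq1$ and $\delta\leq1$. None of the implied constants depends on $m$, $\delta$, or $L$. By Lemma~\ref{lem:network}(i),
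$$\PoS(\cL)\geq\frac{C(0)}{C(\one)+\epsilon\,\one^\top h(\one)+O(m2^{-m})}.$$
Let $m\to\infty$ and then $\epsilon\to0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{tho:main}
Let $\cL$ satisfy Assumptions~\ref{as:cone} and~\ref{as:mutual}. If $\cL$ does not admit a weighted potential, then
$$\PoS(\cL)=\PoA(\cL)=\rloc(\cL).$$
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:template}(i) and~\ref{lem:patrol} give $\rloc(\cL)\leq\PoS(\cL)$. Theorem~\ref{tho:poa} gives $\PoS(\cL)\leq\PoA(\cL)=\rloc(\cL)$.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\cL$ satisfy Assumptions~\ref{as:cone} and~\ref{as:mutual}.
\begin{itemize}
\item[(i)] We have $\PoS(\cL)<\PoA(\cL)$ if and only if $\cL$ admits a weighted potential and $\rglob(\cL)<\rloc(\cL)$.
\item[(ii)] Suppose that $\cL$ admits a weighted potential with weights $d$. Let $\cL'$ be obtained by adding the nonnegative multiples of any one cost function that violates~\eqref{eq:sym} for $d$. Then $\PoS(\cL')\geq\PoA(\cL)$.
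\end{itemize}
\end{corollary}

\begin{proof}
Part (i) combines Theorems~\ref{tho:poa}, \ref{tho:with}, and~\ref{tho:main}. For part (ii), the function $h$ determines the weights up to a common factor, so $\cL'$ admits no weighted potential. Hence $\PoS(\cL')=\PoA(\cL')\geq\PoA(\cL)$.
\end{proof}

\subsection{Example: Platooning and Mixed Autonomy}
Theorem~\ref{tho:main} applies to the families of Subsection~\ref{subsec:example} that have two free-flow speeds or two headway ratios. In these models, selecting the best equilibrium brings no improvement in the worst case.

For instance, fix $k>1$ and $\sigma\geq1$, and take all functions~\eqref{eq:mixed} with nonnegative coefficients, $p_1\leq kp_2$, and $p_2\leq kp_1$. Following~\cite{lazar}, send one unit of each type over two parallel roads with delays $(k\phi^1+\phi^2)^\sigma$ and $(\phi^1+k\phi^2)^\sigma$. Both ways of separating the types are equilibria, and their social costs are $2k^\sigma$ and $2$. In this small game, recommending the second equilibrium avoids the loss. By Theorem~\ref{tho:main}, there are networks with costs from the same family in which every equilibrium loses a factor of at least $k^\sigma-o(1)$.

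\section{Price of Stability for Affine Cost Functions}\label{sec:affine}
Let $N=2$. Let $\cA(\kappa,\varepsilon)$ be the family of functions $\ell(\phi)=A\phi+\beta$, where $A=(\alpha_{ij})$ and $\beta$ have nonnegative entries and
$$\max\{\alpha_{12},\alpha_{21}\}\leq\kappa\sqrt{\alpha_{11}\alpha_{22}},\qquad
\max\{\alpha_{12},\alpha_{21}\}\leq(1+\varepsilon)\min\{\alpha_{12},\alpha_{21}\}.$$
Thus $\kappa$ bounds the strength of the interaction between the types, and $\varepsilon$ bounds its asymmetry.

\begin{theorem}\label{tho:affine}
Let $\kappa\geq\sqrt2$ and $0\leq\varepsilon\leq1$. Then $\PoA(\cA(\kappa,\varepsilon))=\kappa^2$ and
$$\PoS(\cA(\kappa,\varepsilon))=\begin{cases}1+\sqrt{1-\kappa^{-2}}&\text{if }\varepsilon=0,\\ \kappa^2&\text{if }\varepsilon>0.\end{cases}$$
\end{theorem}

\begin{proof}
We first show that every matrix in the family satisfies
\begin{equation}\label{eq:CS}
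y^\top Ax\leq\kappa\sqrt{(x^\top Ax)(y^\top Ay)}\quad\text{for all }x,y\geq0.
\end{equation}
If a diagonal entry vanishes, then $A$ is diagonal and~\eqref{eq:CS} follows from the Cauchy--Schwarz inequality. Otherwise, rescale the coordinates so that $\alpha_{11}=\alpha_{22}=1$. If $\alpha_{12}+\alpha_{21}\geq2$, use $y^\top Ax\leq\kappa(\one^\top x)(\one^\top y)$ and $u^\top Au\geq(\one^\top u)^2$ for $u\geq0$. If $\alpha_{12}+\alpha_{21}<2$, then $S=(A+A^\top)/2$ is positive definite, and $A\leq\frac43S$ entrywise because $\varepsilon\leq1$. Now use the Cauchy--Schwarz inequality for $S$ and $\frac43\leq\kappa$.

\emph{Upper bounds.} For a template with $\ell_r(\phi)=A_r\phi+\beta_r$, put
$$X=\sum_rx_r^\top A_rx_r,\quad Y=\sum_ry_r^\top A_ry_r,\quad X_0=\sum_r\beta_r^\top x_r,\quad Y_0=\sum_r\beta_r^\top y_r.$$
Then $C(0)=X+X_0$ and $C(\one)=Y+Y_0$. If $g(0)\geq0$, then $g_1(0)+g_2(0)\geq0$ and~\eqref{eq:CS} give, for every $s>0$,
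\begin{equation}\label{eq:first}
X+X_0\leq\kappa\sqrt{XY}+Y_0\leq\frac{\kappa s}{2}X+\frac{\kappa}{2s}Y+Y_0.
\end{equation}
Taking $s=1/\kappa$ yields $X+2X_0\leq\kappa^2Y+2Y_0$. Hence $\rloc\leq\kappa^2$.

Now let $\varepsilon=0$ and $d=\one$. If $W\geq0$, then $g(0)\geq0$, so~\eqref{eq:first} holds. In addition, $W(\one)\geq0$ reads
\begin{equation}\label{eq:second}
X+2X_0\leq Y+2Y_0.
\end{equation}
Take $s=s_0=\kappa-\sqrt{\kappa^2-1}$, which satisfies $2\kappa s_0=1+s_0^2$ and $s_0\leq\sqrt2-1$. Add $4s_0^2$ times~\eqref{eq:first} to $1-3s_0^2$ times~\eqref{eq:second}, and divide by $1-s_0^2$. The result is $(1+s_0^2)X+2X_0\leq2(Y+Y_0)$. Hence
$$\rglob\leq\frac{2}{1+s_0^2}=\frac1{\kappa s_0}=1+\sqrt{1-\kappa^{-2}}.$$

\emph{Lower bounds.} Let $\ell(\phi)=(\phi^1+\kappa\phi^2,\ \kappa\phi^1+\phi^2)$ and $0<s\leq1/\kappa$. Consider the template
$$(\ell,\e_1,s\e_2),\qquad(\ell,\e_2,s\e_1),\qquad((1-\kappa s)\one,0,\one).$$
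It has $g_1(t)=(1+s^2)t_1-2\kappa st_2$, the symmetric expression for $g_2$, and
$$C(0)/C(\one)=1/(1-\kappa s+s^2).$$
The choice $s=1/\kappa$ shows that $\rloc\geq\kappa^2$. The choice $s=s_0$ gives $W(t)=\kappa s_0(t_1-t_2)^2\geq0$, and shows that $\rglob\geq1/(\kappa s_0)$ when $\varepsilon=0$.

The all-ones matrix verifies Assumption~\ref{as:mutual} and forces $d_1=d_2$ in~\eqref{eq:sym}. So the family admits a weighted potential exactly when $\varepsilon=0$. Theorems~\ref{tho:poa}, \ref{tho:with}, and~\ref{tho:main} complete the proof.
\end{proof}

Letting $\kappa\to\infty$ shows that the bound of two on the price of stability in~\cite{farokhi} cannot be improved. The theorem also measures the value of the tolls for distinguishable types proposed there.

\begin{corollary}\label{cor:tolls}
Let $\kappa\geq\sqrt2$ and $0<\varepsilon\leq1$. Every routing game over $\cA(\kappa,\varepsilon)$ admits type-dependent tolls with $0\leq\tau_e(\phi)\leq\varepsilon\ell_e(\phi)$ under which some equilibrium has social cost, excluding tolls, at most $2(1+\varepsilon)$ times the optimum. For every $\rho<\kappa^2$, there is such a game in which every equilibrium without tolls costs more than $\rho$ times the optimum.
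\end{corollary}

\begin{proof}
On each edge, set $\tau^1=\max\{\alpha_{21}-\alpha_{12},0\}\phi^2$ and $\tau^2=\max\{\alpha_{12}-\alpha_{21},0\}\phi^1$. Then $0\leq\tau\leq\varepsilon\ell$ and $\ell+\tau\in\cA(\kappa,0)$. The social cost including tolls lies between $C$ and $(1+\varepsilon)C$. Both statements now follow from Theorem~\ref{tho:affine}.
\end{proof}

\begin{remark}
Our lower bounds concern exact equilibria. In the tolled equilibrium of Corollary~\ref{cor:tolls}, every used path is within a factor $1+\varepsilon$ of the cheapest one under the original costs. The jump in Theorem~\ref{tho:affine} therefore disappears if drivers accept such paths.
\end{remark}

\begin{remark}
Assumption~\ref{as:mutual} cannot simply be dropped from Theorem~\ref{tho:main}. Take four types that form two noninteracting pairs, with costs from $\cA(2,0)$ for the first pair and from $\cA(\sqrt2,1)$ for the second. This family admits no weighted potential. Every game over it splits into two independent games, so its price of stability is two and its price of anarchy is four.
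\end{remark}

\section{Conclusions}\label{sec:conclusions}
We determined the worst-case price of stability of heterogeneous routing games for all families of $\mathcal C^1$ costs that are closed under scaling, contain the type-independent constants, and have mutually congesting types. With a weighted potential, the potential minimizer gives the best possible guarantee. Without one, the best equilibrium has the same guarantee as the worst. Our networks are large and have many commodities. It remains open how large a network must be for a given asymmetry to matter, and whether the same results hold with one source--destination pair per type.

\appendix

\section{Proof of Lemma~\ref{lem:network}}\label{app:network}
We replace each population by many small commodities and each resource by many roads, and we connect them at random. Averaging makes almost all copies of a resource carry nearly the same load. The absence of short cycles rules out unintended paths.

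Fix a state $z^0$ in which each population $j$ plays a single strategy $s_j^0$. In case (ii), let $z^0$ be the given strict equilibrium. For each positive integer $Q$ we construct a routing game $\mathcal G_Q$.

\medskip\noindent\emph{A random incidence graph.} Put $n_{rs}=\lfloor Qa_{rs}\rfloor$, and let $M$ be a large integer. For all $r$, $s$, and $l\in\set{n_{rs}}$, choose independent uniformly random permutations $\pi_{rsl}$ of $\set M$. Define a bipartite multigraph $\mathcal H$ whose vertices are \emph{commodities} $(j,k)$ and \emph{roads} $(r,c)$, with $k,c\in\set M$. For every strategy $s$ of population $j$ and all $r,l,c$, join $(r,c)$ to $(j,\pi_{rsl}(c))$ by an edge labelled $s$. The maximum degree $\Delta$ of $\mathcal H$ does not depend on $M$. Put $\chi=\Delta^2+1$.

For fixed $Q$, the following two properties hold with probability tending to one as $M\to\infty$.
\begin{itemize}
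\item[(a)] For all $r,s$ and all $\xi\in[0,1]^M$ with mean $\bar\xi$,
$$\frac1M\sum_{c=1}^M\Big|\sum_{l=1}^{n_{rs}}\big(\xi_{\pi_{rsl}(c)}-\bar\xi\big)\Big|\leq2\sqrt{n_{rs}}.$$
\item[(b)] At most $M/Q$ commodities lie on cycles of length at most $2\chi$. A pair of parallel edges counts as a cycle.
\end{itemize}
To prove (a), assume that $n_{rs}\geq1$. The left-hand side is convex in $\xi$, so we may take $\xi$ to be the indicator of a set $U'$. The inner sums add up to zero over $c$, so the left-hand side equals
$$\frac2M\max_{U\subseteq\set M}\sum_lX_l,\qquad X_l=|\pi_{rsl}(U)\cap U'|-\frac{|U||U'|}{M}.$$
For fixed $U$ and $U'$, the $X_l$ are independent centered hypergeometric variables. Hoeffding's bound for sampling without replacement~\cite{hoeffding} gives $\mathbb E\exp(\lambda X_l)\leq\exp(\lambda^2M/8)$ for all real $\lambda$. Hence $\sum_lX_l>M\sqrt{n_{rs}}$ has probability at most $\exp(-2M)$. A union bound over the $4^M$ pairs $(U,U')$ proves (a).

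To prove (b), note that a cycle of length $n$ is specified by $n$ triples $(r,s,l)$ and $n$ elements of $\set M$. It prescribes $n$ distinct entries of the permutations, so it is present with probability at most $(M-n)^{-n}$. The expected number of cycles of length at most $2\chi$ is therefore bounded as $M\to\infty$. Markov's inequality gives (b).

Fix $M$ and permutations that satisfy (a) and (b). Give road $(r,c)$ the background load $b_r$. Discard every commodity that lies on a cycle of length at most $2\chi$. For each edge labelled $s^0_j$ at a discarded commodity $(j,k)$, add $1/Q$ units of the type of $j$ to the background load of the corresponding road. The remaining graph has no cycle of length at most $2\chi$.

\medskip\noindent\emph{The network.} Color the roads greedily with $1,\dots,\chi$ so that distinct roads with a common neighbor receive different colors. Each road $(r,c)$ becomes a directed edge with its own two endpoints and the cost function $\ell_r/M$. Each remaining commodity $(j,k)$ has its own source and destination, the type of $j$, and demand $1/Q$.

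For each strategy $s$ of $j$, list the roads joined to $(j,k)$ with label $s$ in increasing order of color. Add new \emph{connectors} of cost zero that lead from the source through these roads to the destination. We call this path \emph{route} $s$. Parallel connectors can be subdivided. Finally, for each road and each type with positive background load, add a commodity with that demand. It has its own source and destination, attached by connectors to the two ends of the road.

Colors increase along every path, so the network is acyclic. In particular, each background commodity has exactly one path. We claim that the only paths of any other commodity $\Gamma$ are its routes. A path that uses no road is a route by construction. Otherwise, a path visits distinct roads $R_1,\dots,R_n$ with $1\leq n\leq\chi$. Let $\Gamma_0,\dots,\Gamma_n$ be the commodities for which its successive connectors were added, so that $\Gamma_0=\Gamma_n=\Gamma$. Then
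$$\Gamma_0,R_1,\Gamma_1,\dots,R_n,\Gamma_n$$
is a closed walk in the remaining incidence graph that visits each $R_i$ once. If $\Gamma_{i-1}\neq\Gamma_i$, the rest of the walk joins these two neighbors of $R_i$ while avoiding $R_i$. This would create a cycle of length at most $2\chi$. Hence all the connectors belong to $\Gamma$. There are no parallel edges at $\Gamma$, so its routes share no road, and the path is one of them. We declare all paths admissible, which completes the definition of $\mathcal G_Q$.

\medskip\noindent\emph{Comparison of the two games.} From now on, the implied constants depend only on the resource game. Let $f$ be a feasible flow of $\mathcal G_Q$. Let $\xi_{s,k}$ be the fraction of commodity $(j,k)$ on route $s$, and put $\xi_{s,k}=z^0_s$ if $(j,k)$ was discarded. The averages $z_s(f)=\frac1M\sum_k\xi_{s,k}$ form a state $z(f)$. The flow on road $(r,c)$ is
$$\phi_{r,c}=b_r+\frac1Q\sum_s\sum_{l=1}^{n_{rs}}\xi_{s,\pi_{rsl}(c)}\,\e_{\theta_s}.$$
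By (a) and $|n_{rs}/Q-a_{rs}|\leq1/Q$,
$$\frac1M\sum_c\|\phi_{r,c}-\phi_r(z(f))\|=O(Q^{-1/2}).$$
All these vectors lie in a box that does not depend on $Q$, and the functions $\ell_r$ are Lipschitz on it. Therefore, for all feasible flows $f$ and $f'$, with edge flows $\phi$ and $\phi'$,
\begin{align}
C(f)&=C(z(f))+O(Q^{-1/2}),\label{eq:cost}\\
\sum_e\ell_e(\phi_e)^\top(\phi'_e-\phi_e)&=\sum_r\ell_r(\phi_r(z(f)))^\top\big(\phi_r(z(f'))-\phi_r(z(f))\big)+O(Q^{-1/2}).\label{eq:VIapprox}
\end{align}

Given a state $z'$, let $f'$ be the flow in which every remaining commodity splits according to $z'$. By (b), $\|z(f')-z'\|\leq1/Q$. It follows from~\eqref{eq:cost} that the optimal social cost of $\mathcal G_Q$ is at most $C_1+o(1)$. Let $f_Q$ be a best equilibrium of $\mathcal G_Q$. By~\eqref{eq:VIapprox}, every limit point of $z(f_Q)$ satisfies~\eqref{eq:VI}, so it is an equilibrium of the resource game. In case (i), this and~\eqref{eq:cost} give $\liminf_QC(f_Q)\geq C_0$, which proves (i).

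In case (ii), let every remaining commodity $(j,k)$ use route $s^0_j$. Then $\phi_{r,c}=\phi_r(z^0)+O(1/Q)$ for every $c$, and route $s$ costs $\frac QM\big(c_s(z^0)+O(1/Q)\big)$. Since $z^0$ is strict, this flow is an equilibrium for all large $Q$. Its social cost tends to $C_0$, which proves (ii). \hfill$\square$

\end{document}
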